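# Sample Complexity of Finding Second-Order Stationary Policies under a Moment Condition on the Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zheng and Pan (2020) bound the cost of reaching an $(\epsilon,\sqrt{\chi\epsilon})$-second-order stationary point (SOSP) of the expected return by $\widetilde{\mathcal O}(\epsilon^{-9/2})$ trajectories. Variance-reduced methods have since reached $\widetilde{\mathcal O}(\epsilon^{-3})$. These results require the score of the policy to be bounded and smooth. We remove both requirements and determine what has to replace them.

Suppose that the expected return has a Lipschitz Hessian and that the score has a bounded $q$-th moment, where $1\le q\le3$. We give a polynomial-time algorithm that finds an SOSP with $\widetilde{\mathcal O}(\epsilon^{-(9-q)/2})$ trajectories. We also prove that no algorithm has a better exponent. Thus three moments suffice for the rate $\epsilon^{-3}$, even for an unbounded and discontinuous score, and fewer moments do not. For smooth policies, the horizon factor of the best previous SOSP bound improves from $(1-\gamma)^{-6}$ to $(1-\gamma)^{-9/2}$, at the price of a polynomial factor in the dimension. The key idea is to estimate each part of the trajectory space from the oldest stored policy that still covers it.

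## 1 Introduction

Policy gradient methods (Williams, 1992) maximize a non-concave expected return $J(\theta)$, so a point with a small gradient may be a saddle. Zhang et al. (2020) and Yang, Zheng and Pan (2020) therefore studied convergence to second-order stationary points. The main theorem of the latter paper gives the rate $\widetilde{\mathcal O}(\epsilon^{-9/2})$ for REINFORCE. It assumes a Lipschitz Hessian, bounded first and second derivatives of $\log\pi_\theta$, a non-degenerate Fisher matrix and a strict-saddle landscape. For general smooth policies, the best published rate is now $\widetilde{\mathcal O}(\epsilon^{-3})$ (Khorasani et al., 2025; Sun et al., 2025).

The faster methods correct an old gradient estimate by differentiating the score $\nabla\log\pi_\theta$. This restricts the policy class. A Gaussian policy has an unbounded score, and a rectifier or a clipping operation makes the score discontinuous. The environment may smooth out such kinks, so that $J$ is regular, and the existing analyses still do not apply. For a bounded score that is not smooth, the best SOSP guarantee we know in the literature is the $\widetilde{\mathcal O}(\epsilon^{-4})$ bound for perturbed stochastic gradient methods (Jin et al., 2021).

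**Question 1.** *How regular must the policy be for $\widetilde{\mathcal O}(\epsilon^{-3})$ trajectories to suffice, and what is the cost when it is less regular?*

### 1.1 Our Work

We answer Question 1 in terms of the moments of the score. If the $q$-th moment is bounded, $1\le q\le 3$, then the sample complexity is
$$\widetilde\Theta\big(\epsilon^{-(9-q)/2}\big),$$
up to polynomial factors in the dimension. One moment gives $\epsilon^{-4}$, two moments give $\epsilon^{-7/2}$, and three give $\epsilon^{-3}$.

The case $q=3$ contains the setting of Yang, Zheng and Pan. It uses no second derivative of the policy, no lower bound on the Fisher matrix, no strict-saddle condition and no bound on importance weights. The lower bound holds when the learner sees all states and actions, knows the policy class and may run any policy.

Our algorithm reuses trajectories, so the result is not a new bound for unmodified REINFORCE. For smooth policies we do not lower the exponent $3$. The gain there is in the horizon and in the removal of the policy's curvature from the bound.

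### 1.2 Paper Organization

Section 2 gives the setting and Section 3 the convergence criterion. Section 4 states the two theorems and derives them from three propositions, which are proved in the appendices. Section 5 discusses earlier work and open problems.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(\theta,r)$ for a closed ball. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in all parameters, including $1/\delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Policy Optimization and Assumptions

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with arbitrary state and action spaces, rewards $R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. For $\theta\in\mathbb R^p$, the policy has a known, jointly measurable density $\pi_\theta(a|s)>0$. The objective is
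$$J(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,V],\qquad V=\frac{R_{\max}}{1-\gamma}.$$
One sample is one trajectory started from the initial distribution.

### 2.2 Likelihood Ratios

For a trajectory $\tau$ of length $h$, let
$$R(\tau)=\sum_{t<h}\gamma^tR(s_t,a_t),\qquad f_\theta(\tau)=\prod_{t<h}\pi_\theta(a_t|s_t).$$
The law of $\tau$ is $f_\theta\,d\mu$, where the unknown measure $\mu$ contains the dynamics and does not depend on $\theta$. The truncated return $J_h(\theta)=\int Rf_\theta\,d\mu$ satisfies $0\le J-J_h\le V\gamma^h$. We use the finite-difference form of the policy gradient identity,
$$J_h(\theta')-J_h(\theta)=\int R\,(f_{\theta'}-f_\theta)\,d\mu. \tag{1}$$

### 2.3 Assumptions

Let $\partial_v$ be the derivative with respect to $\theta$ in direction $v$, set to zero where it does not exist.

**Assumption 1 (Moment of the Score).** The map $\theta\mapsto\pi_\theta(a|s)$ is locally Lipschitz for each $(s,a)$. There are $q\in[1,3]$ and $G>0$ such that, for all $\theta$, all $t\ge0$ and all unit vectors $v$,
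$$\mathbb E_\theta\big|\partial_v\log\pi_\theta(a_t|s_t)\big|^q\le G^q.$$

The expectation is over states as well as actions. For $q=2$, the condition is an upper bound on the Fisher information at each time. The coordinatewise score bound of Yang, Zheng and Pan implies it with $q=3$ and $G$ equal to $\sqrt p$ times their constant.

**Assumption 2 (Lipschitz Hessian).** There is $\chi>0$ such that $\|\nabla^2J(\theta)-\nabla^2J(\theta')\|\le\chi\|\theta-\theta'\|$ for all $\theta,\theta'$.

This is also their Assumption 2.

## 3 Second-Order Stationary Point

**Definition 1** (Nesterov and Polyak, 2006). A point $\theta$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\chi\epsilon}$.

The following example satisfies our assumptions but not those of the earlier $\epsilon^{-3}$ results.

**Example 1 (Base-Stock Policy).** An inventory $s_t\in\mathbb R^p$ evolves as $s_{t+1}=s_t+a_t-w_t$, with i.i.d. demands $w_t$ and a Gaussian initial density $\rho_0$. The policy is $a_t=(\theta-s_t)_++\xi_t$, where $\xi_t\sim N(0,I)$. The reward has three bounded derivatives in $s$.

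The score in direction $v$ is $\sum_jv_j\xi_{t,j}\mathbf 1\{s_{t,j}<\theta_j\}$. It is unbounded and discontinuous in $\theta$, but Assumption 1 holds with $q=3$ and $G=2$.

The dynamics of $z_t=s_t-\theta$ do not involve $\theta$. Hence
$$J(\theta)=\int\rho_0(z+\theta)\,\mathbb E\Big[\sum_t\gamma^tR(z_t+\theta,a_t)\,\Big|\,z_0=z\Big]dz$$
has bounded third derivatives, and Assumption 2 holds.

## 4 Main Result and Technique Overview

For trajectories of length $h$, put
$$\Gamma=2G\,h^{\max\{1/2,\,1/q\}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and let $0<\epsilon\le\min\{VG,(V^2\chi)^{1/3}\}$.*

**(a)** *With probability at least $1-\delta$, Algorithm 1 with stencil polling returns an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP. It uses at most*
$$\operatorname{poly}(p)\cdot\widetilde{\mathcal O}\left(\frac{V^3\,\Gamma^q\,\chi^{(3-q)/2}}{\epsilon^{(9-q)/2}}+\frac{V\sqrt\chi}{\epsilon^{3/2}}\right) \tag{2}$$
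*trajectories of length $h=\widetilde{\mathcal O}(1/(1-\gamma))$, all from policies in the class. For $q=3$, the leading term is*
$$\operatorname{poly}(p)\cdot\widetilde{\mathcal O}\left(\frac{R_{\max}^3G^3}{(1-\gamma)^{9/2}\,\epsilon^{3}}\right).$$

**(b)** *For $q=3$, Algorithm 1 with ball polling has the same guarantee, with $\operatorname{poly}(p)$ replaced by $p\,(1+V\Gamma^3/\chi)^2$.*

In case (a), each round evaluates likelihoods and solves one linear program and one trust-region subproblem, both of size polynomial in $p$. Case (b) takes time exponential in $p$.

**Theorem 2.** *Fix $q\in[1,3]$, $\gamma\in(0,1)$ and $G,\chi>0$. For every sufficiently small $\epsilon$, there are a policy class of dimension $p=\mathcal O(\log^2(1/\epsilon))$ and a family of finite MDPs with rewards in $[0,1]$, all satisfying Assumptions 1 and 2, with the following property. Any algorithm that collects at most*
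$$\epsilon^{-(9-q)/2}\big/\log^C(1/\epsilon)$$
*trajectories, using arbitrary behavior policies, returns an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP with probability at most $1/4$ on some member of the family.*

The dimension in Theorem 2 is polylogarithmic, so the two theorems match in $\epsilon$ up to logarithmic factors.

**Remark 1.** Sun et al. (2025) bound the first three derivatives of $\log\pi_\theta$ by $G_1,G_2,G_3$. Multiplying out their batch sizes gives
$$\widetilde{\mathcal O}\left(\frac{R_{\max}^3\,G_1\big(G_1^2+(1-\gamma)G_2\big)}{(1-\gamma)^6\,\epsilon^3}\right)$$
trajectories. In their setting we may take $q=3$ and $G\le G_1$. Theorem 1 saves a factor $(1-\gamma)^{-3/2}$ and removes $G_2$ from the leading term, whereas their bound has only a logarithmic explicit dependence on $p$. With their estimate of $\chi$, the factor in part (b) is $\widetilde{\mathcal O}(p)$.

### 4.1 Technique Overview

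In this informal paragraph we keep track of $\epsilon$ only. An ascent method with steps of length $\rho\approx\sqrt\epsilon$ travels a total distance of at most $1/\epsilon$. A stored policy at distance $u$ from the current one covers all trajectories except a set of probability about $u^q$. For $q\ge2$, Hölder's inequality shows that this set contributes at most $u^{q-2}$ to the variance of the gradient estimate. It therefore suffices to draw $u^{q-2}\epsilon^{-2}$ new trajectories each time the iterate has moved by $u$. Scale $u$ then costs $u^{q-3}\epsilon^{-3}$ in total. At $q=3$ all scales cost the same. For $q<3$ the smallest scale $u=\rho$ dominates, which gives $\epsilon^{-(9-q)/2}$.

#### 4.1.1 Reusing Trajectories on Each Scale

Fix a finite set $\Theta\subset\mathbb R^p$, radii $0<r\le\rho$, an accuracy $\eta>0$, and a number of rounds $K=2^m$ with $K\Gamma\rho\ge1$. Put
$$\sigma^2=400V^2(\Gamma\rho)^q\Big(\frac r\rho\Big)^{\min\{q,2\}},\quad b=\Big\lceil\frac{4(m+2)^2\sigma^2}{\eta^2}\Big\rceil,\quad \nu=\Big\lceil8\log\frac{3K|\Theta|^2}{\delta}\Big\rceil. \tag{3}$$
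Let $\theta_0,\dots,\theta_{K-1}\in\Theta$ be chosen adaptively, with $\|\theta_{k+1}-\theta_k\|\le\rho$.

**Stored batches.** In round $k$, the *anchor* of level $l\in\{0,\dots,m\}$ is $\bar\theta_l=\theta_{2^l\lfloor k/2^l\rfloor}$. Whenever $2^l$ divides $k$, we replace the batch of level $l$ by $\nu$ groups of $2^lb$ trajectories from $\pi_{\theta_k}$.

**Partition.** Given a target $\theta'\in\Theta\cap\mathbb B(\theta_k,r)$, write $D=f_{\theta'}-f_{\theta_k}$ and $M=\max\{f_{\theta'},f_{\theta_k}\}$. An anchor $\bar\theta$ *covers* $\tau$ if $f_{\bar\theta}(\tau)\ge M(\tau)/8$. Let $E_l$ be the set of trajectories covered by $\bar\theta_l$ and by no anchor of higher level. Let $E_*$ be the set covered by no anchor.

**Estimate.** For each $l$, average $\mathbf 1_{E_l}RD/f_{\bar\theta_l}$ within each group of batch $l$, and take the median of the $\nu$ averages. For $E_*$, do the same with $2\cdot\mathbf 1_{E_*}RD/(f_{\theta_k}+f_{\theta'})$, using a *fresh batch* of $\nu$ groups of $b$ trajectories from the equal mixture of the two trajectory laws. The sum of these $m+2$ medians is $\widehat\Delta_k(\theta')$.

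**Proposition 1 (Accuracy of Reuse).** *Under Assumption 1, with probability at least $1-\delta$, every estimate that is computed satisfies*
$$\big|\widehat\Delta_k(\theta')-\big(J_h(\theta')-J_h(\theta_k)\big)\big|\le\eta.$$
*If the term for $E_*$ is omitted, the same holds with $\eta+16V(\Gamma r)^q$ on the right. With at most $P$ fresh batches per round, at most $(m+1+P)K\nu b$ trajectories are used.*

The proof is in Appendix C.

#### 4.1.2 Local Improvement

We fit a quadratic model to the estimates on a polling set $\mathcal P\subset\mathbb B(0,1)$. There are two choices.

| Polling | $\mathcal P$ | $\varkappa$ | $\bar\chi$ | Term for $E_*$ |
|---|---|---|---|---|
| Stencil | $\{\pm e_i,\ \pm(e_i+e_j)/\sqrt2\ (i\ne j)\}$ | $4p$ | $\chi$ | included |
| Ball ($q=3$) | $\mathbb B(0,1)$ | $2$ | $\chi+16V\Gamma^3$ | omitted |

Set
$$\rho=\frac16\sqrt{\frac\epsilon\chi},\qquad r=\frac{\chi\rho}{10\varkappa\bar\chi},\qquad\eta=\bar\chi r^3,\qquad\iota=\frac{\eta}{6V\Gamma\sqrt p}. \tag{4}$$
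Let $h$ be the least positive integer with $V\gamma^h\le\eta$. Since $\eta$ decreases at most polynomially in $h$, we have $h=\widetilde{\mathcal O}(1/(1-\gamma))$.

Let $K$ be the least power of two exceeding $V/(\chi\rho^3)$, and let $\Theta=(\theta_0+\iota\mathbb Z^p)\cap\mathbb B(\theta_0,K\rho)$. Write $[z]$ for the vector obtained by rounding each coordinate of $z$ toward zero to a multiple of $\iota$.

**Algorithm 1.** Start from any $\theta_0$. For $k=0,\dots,K-1$:

1. Update the stored batches and compute $y(v)=\widehat\Delta_k(\theta_k+[rv])$ for $v\in\mathcal P$.
2. Find $\widehat g$ and a symmetric $\widehat H$ such that $\big|r\widehat g^\top v+\frac{r^2}2v^\top\widehat Hv-y(v)\big|\le5\eta$ on $\mathcal P$. If none exist, report failure.
3. Let $z$ maximize $\widehat g^\top z+\frac12z^\top\widehat Hz$ over $\|z\|\le\rho$, with multiplier $\lambda\ge0$.
4. If $\lambda\le4\chi\rho$, return $\theta_k+z$. Otherwise set $\theta_{k+1}=\theta_k+[z]$.

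The multiplier is the one in the standard characterization of a global trust-region solution (Moré and Sorensen, 1983):
$$\widehat g+\widehat Hz=\lambda z,\qquad\widehat H\preceq\lambda I,\qquad\lambda(\rho-\|z\|)=0. \tag{5}$$

**Proposition 2 (Local Improvement).** *Under Assumptions 1 and 2, on the event of Proposition 1, each round either returns an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP or satisfies $J(\theta_{k+1})\ge J(\theta_k)+\chi\rho^3$.*

The proof is in Appendix D.

#### 4.1.3 Proof of Theorem 1

Rounding toward zero does not increase norms, so all iterates and targets lie in $\Theta$. Moreover $K\Gamma\rho\ge36V\Gamma/\epsilon\ge1$, so Proposition 1 applies. Since $0\le J\le V<K\chi\rho^3$, Proposition 2 shows that some round returns an SOSP.

It remains to count trajectories. The restriction on $\epsilon$ gives $K\le2V/(\chi\rho^3)=\mathcal O(V\sqrt\chi\,\epsilon^{-3/2})$. Also $|\Theta|\le(1+2K\rho/\iota)^p$, so $\nu=\widetilde{\mathcal O}(p)$.

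For stencil polling, $P\le2p^2$ and $\eta=\chi\rho^3/(40p)^3$. By (3),
$$Kb\le K+p^6\,\widetilde{\mathcal O}\left(\frac{V^3(\Gamma\rho)^q}{(\chi\rho^3)^3}\right).$$
Substituting the value of $\rho$ gives (2).

For ball polling, $P=0$ and $(r/\rho)^2/\eta^2=20^4\bar\chi^2/(\chi^4\rho^6)$. Hence
$$Kb\le K+\widetilde{\mathcal O}\big((V\Gamma/\epsilon)^3(\bar\chi/\chi)^2\big),$$
which gives (b). ∎

For $q=3$, the leading term of (2) does not involve $\chi$. This lets us treat a nonsmooth objective through its smoothing $J^\varsigma(\theta)=\mathbb EJ(\theta+\varsigma\xi)$, where $\xi\sim N(0,I)$.

**Corollary 1.** *Suppose only that Assumption 1 holds with $q=3$. Put $\chi=12R_{\max}G(1-\gamma)^{-3/2}\varsigma^{-2}$ and take $\epsilon$ as in Theorem 1. For fixed $R_{\max},G,\gamma$, an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP of $J^\varsigma$ can be found with probability $1-\delta$ from $\operatorname{poly}(p)\,\widetilde{\mathcal O}(\epsilon^{-3}+\varsigma^{-1}\epsilon^{-3/2})$ trajectories.*

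*Proof.* By Lemma 2(i) in Appendix B with $h=t+1$, the mean reward at time $t$ is $12R_{\max}G\sqrt{t+1}$-Lipschitz in $\theta$. Since $\sum_t\gamma^t\sqrt{t+1}\le(1-\gamma)^{-3/2}$, the function $J$ is $\chi\varsigma^2$-Lipschitz. For a unit vector $v$,
$$\partial_v^3J^\varsigma(\theta)=\varsigma^{-2}\,\mathbb E\big[\partial_vJ(\theta+\varsigma\xi)\,(\langle v,\xi\rangle^2-1)\big],$$
and $\mathbb E|\langle v,\xi\rangle^2-1|\le1$. Thus $J^\varsigma$ satisfies Assumption 2.

Run Algorithm 1 with the likelihoods $\mathbb Ef_{\theta+\varsigma\xi}$, which are sampled by perturbing $\theta$ once per trajectory. The proof of Theorem 1 uses Assumption 1 only through Lemma 1. The inequality of that lemma passes to these mixtures by the reverse triangle inequality for the $L^q$ norm in $\xi$. ∎

We make no claim about running time in this corollary.

#### 4.1.4 A Hard Landscape

The lower bound uses a function built from hidden *keys* $x_1,\dots,x_n\in\{\pm1\}^d$. Its SOSPs reveal the last key. Each component of width $2^\ell$ has height at most about $8^\ell$, as a Lipschitz Hessian requires.

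**Proposition 3.** *There is an absolute constant $c_0\ge5$ such that the following holds for all large $d$ and all $1\le m\le d$, with $Z=d^{c_0}$ and $p=1+6d(m+1)$.*

*There are stages $0,\dots,n$ with levels in $\{0,\dots,m\}$. Exactly $8^m$ stages have level $0$, and stages $0$ and $n$ have level $m$. There is a finite set of items. Each item $a$ belongs to a stage, whose level we write as $\ell(a)$, and items of stages $i\ge1$ carry a guess in $\{\pm1\}^d$. The keys determine a set of marked items and a $C^3$ function on $\mathbb R^p$,*
$$\Phi=\Phi_0+\sum_{a\ \mathrm{marked}}c_a\phi_a,$$
*where $\Phi_0$, $\phi_a$ and $c_a$ do not depend on the keys. Moreover:*

1. *Marked items of stage $i\ge1$ carry the guess $x_i$. The marks of any stage $i$ depend only on the keys $x_j$ with $j\le i+1$.*
2. *$0<c_a\le Z8^{\ell(a)}$, $|\Phi_0|\le Z8^m$ and $\|\nabla\Phi_0\|\le Z4^m$.*
3. *$0\le\phi_a\le1$ and $\|\nabla\phi_a\|\le Z2^{-\ell(a)}\phi_a^{2/3}$. At each point, at most $Z/4$ of the $\phi_a$ are nonzero.*
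4. *$\nabla^2\Phi$ is $Z$-Lipschitz.*
5. *There is a map, independent of the keys, that returns $x_n$ from any point where $\|\nabla\Phi\|\le1/Z$ and $\lambda_{\max}(\nabla^2\Phi)\le1/Z$.*

The proof is in Appendix E.

#### 4.1.5 Proof of Theorem 2

In this proof, set
$$d=\lceil8\log_2(1/\epsilon)\rceil,\qquad\rho=Z^{10}\sqrt\epsilon,\qquad\alpha=\rho^3/Z^8,$$
and choose $m$ with $1/2<2^m\rho\le1$. For small $\epsilon$, Proposition 3 applies and $Z$ exceeds any given constant.

**Step 1: the MDP.** The actions are the items and one further action $\bot$. Let $A$ be their number. The initial state is $\ell\in\{0,\dots,m\}$ with probability $\mu_\ell=(2^\ell\rho)^q/Z^5$, and is a state $\star$ with the remaining probability $\mu_\star\ge1/2$.

The first action earns no reward and leads to one of two absorbing states. The good state pays $1$ per step and the bad state pays $0$. From $\star$, the action $\bot$ leads to the good state and all other actions lead to the bad state. From $\ell$, a marked item $a$ of level $\ell$ leads to the good state with probability $1/2+\kappa_a$, where
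$$\kappa_a=\frac{\alpha Zc_a}{\mu_\ell}\le\frac{(2^\ell\rho)^{3-q}}Z. \tag{6}$$
Every other action leads there with probability $1/2$.

**Step 2: the policy.** In state $\ell$, item $a$ has probability
$$\pi_\theta(a|\ell)=\frac1{2A}+\frac{\phi_a(\theta/\rho)}Z\,\mathbf 1\{\ell(a)=\ell\}.$$
The action $\bot$ receives the remainder, which is at least $1/4$ by property 3. In state $\star$, the action $\bot$ has probability $1/2+\alpha\Phi_0(\theta/\rho)/\mu_\star$, and the other actions share the rest equally. In the absorbing states the policy is uniform. This class does not depend on the keys, and
$$J(\theta)=\text{constant}+\frac{\gamma\alpha}{1-\gamma}\,\Phi(\theta/\rho).$$

By property 4, $\nabla^2J$ is $\mathcal O(Z^{-7})$-Lipschitz, so Assumption 2 holds.

For Assumption 1, consider $\sum_a\|\nabla\pi_\theta(a|\ell)\|^q\pi_\theta(a|\ell)^{1-q}$. An item of level $\ell$ with $\phi_a>0$ contributes at most $Z^{q-1}(2^\ell\rho)^{-q}\phi_a^{1-q/3}$, and other items contribute nothing. The action $\bot$ contributes at most $16(Z/4)^3(2^\ell\rho)^{-q}$. The sum is therefore at most $Z^3(2^\ell\rho)^{-q}$. In state $\star$, the score is $\mathcal O(Z^{-7})$ by property 2. Averaging over the initial state gives a $q$-th moment of $\mathcal O((m+1)Z^{-2})\le G^q$. At later times the score vanishes.

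If $\theta$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP, then at $\theta/\rho$,
$$\|\nabla\Phi\|=\mathcal O(\epsilon\rho/\alpha)=\mathcal O(Z^{-12}),\qquad\lambda_{\max}(\nabla^2\Phi)\le\mathcal O(\sqrt\epsilon\,\rho^2/\alpha)=\mathcal O(Z^{-2}).$$
By property 5, a successful algorithm therefore produces $x_n$.

**Step 3: the cost of passing a stage.** Draw the keys independently and uniformly. Allow $N=\lfloor\rho^{q-9}\rfloor$ trajectories, and let $B=\lfloor\rho^{2q-6}\rfloor\ge1$.

A trajectory *touches* stage $i\ge1$ if it starts in the state equal to that stage's level and first plays an item of stage $i$ with guess $x_i$. A correct final guess of $x_n$ also counts as a touch of stage $n$. For a stage $i$ of level $0$, let $\mathcal E_i$ be the event that a later stage is touched while stage $i$ has been touched fewer than $B$ times.

We compare the true law $\mathbb P$ with two others. Under $\mathbb P_i$, the biases of all stages $j>i$ are removed, and those of stage $i$ are removed after its first $B$ touches. Under $\mathbb Q_i$, the biases of all stages $j\ge i$ are removed.

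The laws $\mathbb P$ and $\mathbb P_i$ agree until $\mathcal E_i$ is decided, so $\mathbb P(\mathcal E_i)=\mathbb P_i(\mathcal E_i)$. By property 1, the transcript under $\mathbb Q_i$ is independent of $x_{i+1},\dots,x_n$. Hence $\mathbb Q_i(\mathcal E_i)\le(N+1)2^{-d}$.

The laws $\mathbb P_i$ and $\mathbb Q_i$ differ in at most $B$ coin flips. By (6), each has bias at most $\kappa=\rho^{3-q}/2$. The squared likelihood ratio, divided by $1+4\kappa^2$ for every such flip so far, is a supermartingale under $\mathbb Q_i$. Thus the final likelihood ratio has second moment at most $(1+4\kappa^2)^B\le e$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E_i)\le\sqrt{e(N+1)2^{-d}}.$$
Since $8^m\le\epsilon^{-3/2}$, $N\le\epsilon^{-4}$ and $2^{-d}\le\epsilon^8$, the union of the events $\mathcal E_i$ has probability $\mathcal O(\sqrt\epsilon)$.

**Step 4: counting.** Outside this union, success requires at least $B$ touches of each stage of level $0$. A trajectory touches at most one stage, so at least $8^mB\ge\rho^{2q-9}/16$ trajectories must start in state $0$. Their expected number is at most $N\mu_0\le\rho^{2q-9}Z^{-5}$. By Markov's inequality, the success probability is at most $16Z^{-5}+\mathcal O(\sqrt\epsilon)\le1/4$.

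The same bound holds for some fixed choice of keys. Finally, $\rho^{q-9}\ge Z^{-80}\epsilon^{-(9-q)/2}$, which gives the stated number of trajectories. ∎

## 5 Related Work and Future Work

### 5.1 First-Order Guarantees

Paczolay et al. (2024) reach a first-order stationary point with $\mathcal O(\epsilon^{-3})$ trajectories without bounding importance weights. They need only a second moment of the score, but they also require it to be Lipschitz in mean square. That condition fails in Example 1. Their lower bounds concern a black-box model that hides states and actions, and they note that these bounds do not directly cover ordinary MDP interaction. Theorem 2 is proved in the ordinary model.

Rates of $\widetilde{\mathcal O}(\epsilon^{-2})$ are known under additional global conditions that we do not impose. Montenegro et al. (2026) reuse trajectories under a uniform bound on the variance of importance weights. Cesani et al. (2026) assume gradient domination.

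### 5.2 Second-Order Guarantees

Table 1 lists the closest results. In general stochastic optimization, Fang et al. (2019) obtain $\widetilde{\mathcal O}(\epsilon^{-7/2})$ with Lipschitz sample gradients, and Arjevani et al. (2020) obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ with sampled Hessian-vector products. For policy gradient estimators, both call for a smooth score.

| Work | Conditions besides a Lipschitz Hessian of $J$ | Trajectories |
|---|---|---|
| Zhang et al. (2020) | bounded smooth score, Fisher lower bound | $\widetilde{\mathcal O}(\epsilon^{-9})$ |
| Yang, Zheng and Pan (2020) | bounded smooth score, Fisher lower bound, strict saddles | $\widetilde{\mathcal O}(\epsilon^{-9/2})$ |
| Jin et al. (2021), applied to $J$ | bounded score | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Maniyar et al. (2024) | bounded smooth score | $\mathcal O(\epsilon^{-7/2})$ |
| Khorasani et al. (2025); Sun et al. (2025) | bounded smooth score | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
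| **This paper** | third moment of the score | $\widetilde\Theta(\epsilon^{-3})$ |
| **This paper** | $q$-th moment, $1\le q<3$ | $\widetilde\Theta(\epsilon^{-(9-q)/2})$ |

*Table 1: Dependence on $\epsilon$ of the cost of an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP.*

Several of our tools come from earlier work.

- Dividing an integral among sampling distributions is multiple importance sampling (Veach and Guibas, 1995). The fresh batch is a defensive mixture, as in Paczolay et al.
- Uniform bounds for likelihood-ratio policy evaluation go back to Peshkin and Mukherjee (2001).
- Montenegro et al. identify the bias that arises when weights depend on later iterates. We avoid it by giving older anchors priority.
- Nested reference points appear in Zhou et al. (2018), and the median of means in Nemirovsky and Yudin (1983).
- The trust-region iteration with a test on the multiplier follows Shen et al. (2019).
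- The lower bound builds on hidden paths (Vavasis, 1993) and chains revealed one link at a time (Carmon et al., 2020; Arjevani et al., 2020).

Our contributions are the scale-by-scale variance bound under a moment condition and the multiscale chain that shows it to be tight.

### 5.3 Future Work

Theorem 2 settles only the dependence on $\epsilon$. It does not show that the factors in $p$ or $1-\gamma$ are optimal. In particular, we do not know whether the linear dependence on $p$ in Theorem 1(b) is attainable in polynomial time. The hard instances also use rare states, so better rates may be possible for $q<3$ when the moment bound holds in every state separately.

## 6 Conclusion

When the expected return has a Lipschitz Hessian, a bounded $q$-th moment of the score gives the optimal exponent $(9-q)/2$ for every $q\in[1,3]$. The rate $\widetilde{\mathcal O}(\epsilon^{-3})$ therefore needs neither a bounded nor a smooth score, and three is the exact number of moments that guarantees it.

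## Appendix A: Table of Notations

| Symbol | Meaning |
|---|---|
| $V$, $h$ | bound on the return, trajectory length |
| $f_\theta$, $\mu$ | trajectory likelihood, base measure |
| $q$, $G$, $\Gamma$ | moment order, bound for one step, bound for a trajectory |
| $\rho$, $r$, $\eta$ | step radius, polling radius, estimation accuracy |
| $K$, $b$, $\nu$ | number of rounds, basic group size, number of groups |
| $d$, $Z$ | key length and slack factor in the lower bound |

## Appendix B: Some Lemmas

We use two classical inequalities for real martingale differences $X_t$. For $1\le q\le2$, we have $\mathbb E|\sum X_t|^q\le2\sum\mathbb E|X_t|^q$ (von Bahr and Esseen, 1965). For $q\ge2$, we have $\|\sum X_t\|_q\le(q-1)\|(\sum X_t^2)^{1/2}\|_q$ (Burkholder, 1988). Consequently, for $q\in[1,3]$, a sum of $h$ martingale differences with $\|X_t\|_q\le G$ has $L^q$ norm at most $\Gamma$.

**Lemma 1.** *Under Assumption 1, $\|f_\theta^{1/q}-f_{\theta'}^{1/q}\|_{L^q(\mu)}\le\Gamma\|\theta-\theta'\|$.*

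*Proof.* Write $\theta'=\theta+\varrho v$ with $\|v\|=1$, and use the subscript $u\in[0,\varrho]$ for the parameter $\theta+uv$. We first show that, for almost every $u$, the variables $X_t=\partial_u\log\pi_u(a_t|s_t)$ are martingale differences under $f_u\,d\mu$.

Let $I(u,s)=\int|\partial_u\pi_u(a|s)|\,da$. Assumption 1 gives $\int_0^\varrho\mathbb E_uI(u,s_t)\,du\le G\varrho$. The likelihood of any fixed history is positive and continuous in $u$, hence bounded below on $[0,\varrho]$. It follows that $\int_0^\varrho I(u,s_t)\,du<\infty$ for almost every history.

For such a history, Fubini's theorem and $\int\pi_u\,da=1$ show that $\int\partial_u\pi_u(a|s_t)\,da$ integrates to zero over every subinterval. It therefore vanishes for almost every $u$. A second application of Fubini's theorem proves the claim.

For almost every $u$, we now have
$$\|\partial_uf_u^{1/q}\|_{L^q(\mu)}=\frac1q\Big(\mathbb E_u\Big|\sum_{t<h}X_t\Big|^q\Big)^{1/q}\le\Gamma.$$
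Each map $u\mapsto f_u(\tau)^{1/q}$ is absolutely continuous, so Minkowski's integral inequality finishes the proof. ∎

**Lemma 2.** *Let $D=f_{\theta'}-f_\theta$ and $M=\max\{f_\theta,f_{\theta'}\}$.*

*(i) We have $\int(|D|/M)^qM\,d\mu\le(3\Gamma\|\theta-\theta'\|)^q$ and $\int|D|\,d\mu\le6\Gamma\|\theta-\theta'\|$. In particular, $J_h$ is $6V\Gamma$-Lipschitz.*

*(ii) If $\theta,\theta'\in\mathbb B(\bar\theta,\varrho)$, then $\int_{\{f_{\bar\theta}<M/8\}}M\,d\mu\le16(\Gamma\varrho)^q$.*

*Proof.* The mean value theorem gives $|D|\le qM^{1-1/q}|f_\theta^{1/q}-f_{\theta'}^{1/q}|$. Together with Lemma 1, this proves the first bound in (i). The second follows from Hölder's inequality and $\int M\,d\mu\le2$.

On the set in (ii), we have $f_{\bar\theta}^{1/q}\le M^{1/q}/2$ because $q\le3$. Hence
$$M\le8\big|f_\theta^{1/q}-f_{\bar\theta}^{1/q}\big|^q+8\big|f_{\theta'}^{1/q}-f_{\bar\theta}^{1/q}\big|^q$$
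there. Integrate and apply Lemma 1. ∎

## Appendix C: Proof of Proposition 1

**Stored batches.** Condition on the history just before a batch of level $l$ is drawn. The anchors $\bar\theta_l,\dots,\bar\theta_m$ are then known, and they do not change while this batch is in use.

Call $(\theta,\theta')\in\Theta^2$ *admissible* if $\|\theta-\theta'\|\le r$ and, when $l<m$, both points lie in $\mathbb B(\bar\theta_{l+1},2^{l+1}\rho)$. Every pair for which the batch is used is admissible, because $\|\theta_k-\bar\theta_{l+1}\|\le(2^{l+1}-1)\rho$.

For a fixed admissible pair, the set $E_l$ is determined by the history. It satisfies
$$\int_{E_l}M\,d\mu\le16\,(2^{l+1}\Gamma\rho)^q. \tag{7}$$
For $l<m$, this follows from Lemma 2(ii), since $\bar\theta_{l+1}$ covers no point of $E_l$. For $l=m$, it follows from $\int M\,d\mu\le2$ and $2^m\Gamma\rho\ge1$.

Under $f_{\bar\theta_l}\,d\mu$, the variable $Y=\mathbf 1_{E_l}RD/f_{\bar\theta_l}$ has mean $\int_{E_l}RD\,d\mu$. Since $f_{\bar\theta_l}\ge M/8$ on $E_l$,
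$$\mathbb EY^2\le8V^2\int_{E_l}(|D|/M)^2M\,d\mu.$$
If $q\le2$, then $|D|/M\le1$ and Lemma 2(i) bound this by $72V^2(\Gamma r)^q\le\sigma^2$. If $2<q\le3$, then Hölder's inequality, Lemma 2(i) and (7) give
$$\mathbb EY^2\le72V^2(\Gamma r)^2\,16^{1-2/q}\,(2^{l+1}\Gamma\rho)^{q-2}\le2^l\sigma^2.$$

In both cases, Chebyshev's inequality shows that a group average errs by more than $\eta/(m+2)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}$.

**Fresh batches.** The anchor $\bar\theta_0=\theta_k$ covers no point of $E_*$, so $\int_{E_*}M\,d\mu\le16(\Gamma r)^q$. The variable used for $E_*$ has mean $\int_{E_*}RD\,d\mu$ and second moment at most
$$2V^2\int_{E_*}M\,d\mu\le32V^2(\Gamma r)^q\le\sigma^2.$$
Its median therefore obeys the same error bound. Omitting this term creates an error of at most $V\int_{E_*}M\,d\mu\le16V(\Gamma r)^q$.

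**Union bound.** There are fewer than $2K$ stored batches, each with at most $|\Theta|^2$ admissible pairs. There are at most $K|\Theta|$ fresh batches, one for each round and target. By the choice of $\nu$, all medians are accurate simultaneously with probability at least $1-\delta$. This includes the pairs that are selected adaptively.

The sets $E_0,\dots,E_m,E_*$ partition the trajectory space, so (1) gives the stated accuracy. Each level uses at most $(K/2^l)\,\nu\,2^lb=K\nu b$ trajectories, which gives the count. ∎

## Appendix D: Proof of Proposition 2

**Accuracy of the model.** Compare $y(v)$ with the Taylor polynomial $r\nabla J(\theta_k)^\top v+\frac{r^2}2v^\top\nabla^2J(\theta_k)v$. There are four errors:

- Estimation contributes at most $2\eta$, since $16V(\Gamma r)^3\le\eta$ for ball polling.
- Rounding contributes at most $6V\Gamma\iota\sqrt p=\eta$.
- Truncation contributes at most $\eta$.
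- The Taylor remainder is at most $\chi r^3/6\le\eta$.

The Taylor polynomial is thus feasible in step 2, and the fitted model differs from it by at most $10\eta$ on $\mathcal P$.

Suppose that $H$ is symmetric and $|g^\top v+\frac12v^\top Hv|\le1$ on $\mathcal P$. Since $\mathcal P=-\mathcal P$, we have $|g^\top v|\le1$ and $|v^\top Hv|\le2$ there. For the ball, this gives $\|g\|,\|H\|\le2$. For the stencil, it gives $|g_i|\le1$ and $|H_{ij}|\le4$, so $\|g\|,\|H\|\le4p$. In both cases the bound is $\varkappa$.

Applying this to the difference of the two quadratics and using (4), we obtain
$$\|\widehat H-\nabla^2J(\theta_k)\|\le\frac{10\varkappa\eta}{r^2}=\chi\rho,\qquad\|\widehat g-\nabla J(\theta_k)\|\le\chi\rho r\le\frac{\chi\rho^2}{20}. \tag{8}$$

**Case I: $\lambda\le4\chi\rho$.** By (5), (8) and Assumption 2,
$$\|\nabla J(\theta_k+z)\|\le\Big(4+\frac1{20}+1+\frac12\Big)\chi\rho^2\le\epsilon,$$
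$$\lambda_{\max}\big(\nabla^2J(\theta_k+z)\big)\le6\chi\rho=\sqrt{\chi\epsilon}.$$

**Case II: $\lambda>4\chi\rho$.** Now $\|z\|=\rho$, and (5) gives
$$\widehat g^\top z+\tfrac12z^\top\widehat Hz=\lambda\rho^2-\tfrac12z^\top\widehat Hz\ge\tfrac12\lambda\rho^2\ge2\chi\rho^3.$$
By (8) and Taylor's theorem,
$$J(\theta_k+z)-J(\theta_k)\ge\Big(2-\frac1{20}-\frac12-\frac16\Big)\chi\rho^3.$$
Replacing $z$ by $[z]$ changes $J_h$ by at most $\eta$. It therefore changes $J$ by at most $2\eta\le\chi\rho^3/4000$. The gain is at least $\chi\rho^3$. ∎

## Appendix E: Proof of Proposition 3

We build a path with one stage per key. The height gained along the path must remain hidden behind keys, but a narrow component cannot hold much height. We therefore pass accumulated height to wider components, as a counter passes carries to higher digits. Symbols introduced in this appendix are local to it.

### E.1 Levels and Heights

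Define words by $\omega_0=(0)$ and $\omega_\ell=(\ell,\omega_{\ell-1},\dots,\omega_{\ell-1},\ell)$, with eight copies of $\omega_{\ell-1}$. Let $(\ell_1,\dots,\ell_n)=\omega_m$ and $\ell_0=\ell_{n+1}=m$. Adjacent levels differ by at most one, and exactly $8^m$ entries are zero.

Give index $i$ the weight $w_i=8^{\ell_i}$. By induction, $\omega_\ell$ has total weight $(2\ell+1)8^\ell$.

For $0\le i\le n$, let $i^+=\min\{j>i:\ell_j\ge\ell_i\}$. Define heights recursively by
$$W_j=w_j+\sum_{i:\,i^+=j}W_i.$$
Unrolling the recursion expresses $W_j$ as a sum of weights of distinct indices. These lie in a consecutive run that contains $j$ and has all levels at most $\ell_j$. If $\ell_j<m$, such a run lies within eight copies of $\omega_{\ell_j}$. If $\ell_j=m$, its weight is at most $(2m+3)8^m$. Thus
$$W_j\le8(2m+1)\,w_j\le24d\,w_j. \tag{9}$$

### E.2 Coordinates

Let $u(x)=\int_0^x140z^3(1-z)^3\,dz$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^3$. It satisfies $u(1-x)=1-u(x)$ and $u'\le C\min\{u,1-u\}^{2/3}$.

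**The clock.** The first coordinate $\zeta_0$ determines a time $t=S(\zeta_0)\in[0,n+1]$. Start with the periodic piecewise linear function that moves from $0$ to $n+1$ and back, at speed $2^{-\ell_i}$ while its value is in $[i,i+1]$.

At a corner with value $i$, smooth the jump in the slope by a rescaled copy of $u$, on a centered interval of length $2^{\ell_i}/4$. These intervals are disjoint. By the symmetry of $u$, the function is unchanged outside them. Call the result $S$.

When $S\in[i,i+1]$, we have $|S^{(k)}|\le C2^{-k\ell_i}$ for $k=1,2,3$. In addition, at least one of the following holds:

- **(S1)** $|S'|\ge c2^{-\ell_i}$;
- **(S2)** $i=0$ and $S''\ge c4^{-m}$;
- **(S3)** $i=n$ and $S''\le-c4^{-m}$.

Indeed, at an interior corner the slope lies between two comparable slopes of the same sign. At a turning point it equals $\pm2^{-m}(2u-1)$, and $u'\ge c$ wherever $u\in[1/4,3/4]$.

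**The registers.** The other coordinates form six blocks of size $d$ for each level. Assign the stages $1,\dots,n$ of each level cyclically to its six blocks. Let $y_i\in\mathbb R^d$ be the block of stage $i$, multiplied by $2^{-\ell_i}$.

All terms involving $y_i$ will vanish unless $t\in U_i=(i-3,i^++2)$. If stages $i<j$ share a block, then $j\ge i^++5$, so $U_i$ and $U_j$ are disjoint.

### E.3 The Function

For $x\in\{\pm1\}^d$ and $y\in\mathbb R^d$, put
$$D(y,x)=\frac12\sum_{k=1}^d(1-x_k\cos y_k),\qquad\beta(y,x)=\big(1-2D(y,x)\big)_+^4.$$
If $\beta(y,x)>0$, then $x=\operatorname{sign}(\cos y)$, coordinate by coordinate.

Write $D_i=D(y_i,x_i)$ and $\beta_i=\beta(y_i,x_i)$ for $1\le i\le n$, and set $\beta_0=1$ and $\beta_{n+1}=0$. Let
$$u_i(t)=u\Big(\frac{t-i+1}2\Big),\qquad\psi_i(t)=\Big(1-\frac{(t-i)^2}4\Big)_+^4,\qquad N_i=\{i-1,i,i+1\}\cap[1,n].$$
Define $\Phi$ by substituting $t=S(\zeta_0)$ in
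$$F=-\sum_{i=0}^{n+1}w_iu_i+2\sum_{i=0}^nW_i(u_i-u_{i^+})\beta_i+\frac1{d^2}\sum_{i=0}^nw_i\psi_i\beta_i\sum_{j\in N_i}(2d-D_j). \tag{10}$$

The first term is $\Phi_0$. For each stage $i$ and guess $x$ there are two kinds of items.

- One item has $\phi=(u_i-u_{i^+})\beta(y_i,x)$ and coefficient $2W_i$. It is marked if $x=x_i$.
- For each $j\in N_i$, $k\le d$ and $e\in\{\pm1\}$, one item has $\phi=\psi_i\,\beta(y_i,x)(3+e\cos y_{j,k})/4$ and coefficient $2w_i/d^2$. It is marked if $x=x_i$ and $e=x_{j,k}$.

For stage $0$, omit the guess and replace $\beta$ by $1$. Summing the marked items with their coefficients gives the last two terms of (10).

### E.4 Properties 1–4

Property 1 holds by construction. Property 2 follows from (9), the total weight $(2m+3)8^m$ and the bounds on $S$.

At a given time, $\mathcal O(d)$ stages have a nonzero item, because the intervals $U_i$ of each block are disjoint. Each such stage has at most one guess with $\beta>0$, and $\mathcal O(d)$ items with that guess. Thus $\mathcal O(d^2)$ items are nonzero at any point.

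Every factor $\varphi$ of an item takes values in $[0,1]$ and satisfies $\|\nabla\varphi\|\le d^C\varphi^{2/3}$ in the variables $(t,y)$. This is clear except for $u_i-u_{i^+}$. That factor equals $u_i$ for $t\le i$, equals $1-u_{i^+}$ for $t\ge i^+$, and is at least an absolute constant in between.

An item of stage $i$ varies with $t$ only within distance $2$ of $i$ or $i^+$. There, the clock runs at a level of at least $\ell_i-3$. The item's registers have level at least $\ell_i-1$. The chain rule therefore gives property 3. It also bounds the $k$-th derivative of the item by $d^C2^{-k\ell_i}$ for $k\le3$, and these derivatives vanish wherever the item does.

The coefficient of the item is at most $48d\,8^{\ell_i}$, so it contributes at most $d^C$ to $\|\nabla^3\Phi\|$. The term $\Phi_0$ contributes $\mathcal O(1)$. This proves property 4 when $c_0$ is large enough.

### E.5 Property 5

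Consider a point with $\|\nabla\Phi\|\le1/Z$ and $\lambda_{\max}(\nabla^2\Phi)\le1/Z$. If $\beta_n>0$, then $\operatorname{sign}(\cos y_n)=x_n$, as required. We suppose that $\beta_n=0$ and derive a contradiction.

Let $t\in[i,i+1]$ with $0\le i\le n$. Among the functions $u_j$, only $u_i$ and $u_{i+1}$ can have nonzero derivatives, and $u_i'+u_{i+1}'\ge c$. From (10),
$$\partial_tF=u_i'T_i+u_{i+1}'T_{i+1}+\mathcal O(w_i/d),\qquad T_j=2W_j\beta_j-2\sum_{k:\,k^+=j}W_k\beta_k-w_j.$$
The recursion for $W_j$ gives
$$w_j-2W_j(1-\beta_j)\le T_j\le-w_j+2W_j\beta_j. \tag{11}$$
Put $\beta_*=1/(96d)$, so that $2W_j\beta_*\le w_j/2$ by (9).

**Case I: $\beta_i,\beta_{i+1}\le\beta_*$.** By (11), $\partial_tF\le-cw_i$ for large $d$. This case always holds when $i=n$, and never when $i=0$.

**Case II: $\max\{\beta_i,\beta_{i+1}\}>\beta_*$.** Here $i<n$. Take $j\in\{i,i+1\}$ with $j\ge1$. At time $t$, the function $F$ depends on the block of stage $j$ only through $D_j$.

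Every term of (10) is convex and nonincreasing in $D_j$, because products of nonnegative, convex, nonincreasing functions have the same properties. One of the stages $i,i+1$ has $\beta>\beta_*$ and $\psi\ge(3/4)^4$, and its neighbor set contains $j$. Its contribution to the last term of (10) gives
$$F_D:=\partial F/\partial D_j\le-c\,8^{\ell_j}/d^3.$$

Let $\zeta$ be the coordinate with $y_{j,k}=2^{-\ell_j}\zeta$. By the chain rule and convexity,
$$|\partial_\zeta\Phi|=\tfrac12\,2^{-\ell_j}|F_D|\,|\sin y_{j,k}|,\qquad\partial_\zeta^2\Phi\ge\tfrac12\,4^{-\ell_j}F_D\,x_{j,k}\cos y_{j,k}.$$
Since $Z\ge d^5$, it follows that $|\sin y_{j,k}|\le C/d^2$ and $x_{j,k}\cos y_{j,k}\ge-C/d^2$. For large $d$, these force $x_{j,k}\cos y_{j,k}\ge1-C/d^4$.

Summing over $k$ gives $D_j\le C/d^3$, and hence $\beta_j\ge1-\beta_*$. This inequality also holds for $j=0$. By (11), $\partial_tF\ge cw_i$.

**The contradiction.** In both cases $|\partial_tF|\ge cw_i$. Since $|S'\partial_tF|\le1/Z$, we obtain $|S'|\le C/(Zw_i)$, which excludes (S1).

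Under (S2) we are in Case II, and under (S3) we are in Case I. Either way, $w_i=8^m$ and $S''\partial_tF\ge c2^m$. By (9) and (10), $|\partial_t^2F|\le Cd\,8^m$. Therefore, for large $d$,
$$\partial_{\zeta_0}^2\Phi=S''\partial_tF+(S')^2\partial_t^2F\ge c2^m-\frac{Cd}{Z^28^m}>\frac1Z.$$
This contradicts the bound on the Hessian. ∎

## References

- Arjevani, Carmon, Duchi, Foster, Sekhari and Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
- Burkholder (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Cesani, Papini and Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Fang, Lin and Zhang (2019). Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*.
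- Jin, Netrapalli, Ge, Kakade and Jordan (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM* 68.
- Khorasani, Salehkaleybar, Kiyavash, He and Grossglauser (2025). Efficiently escaping saddle points for policy optimization. *UAI*; arXiv:2311.08914.
- Maniyar, Prashanth, Mondal and Bhatnagar (2024). A cubic-regularized policy Newton algorithm for reinforcement learning. *AISTATS*.
- Montenegro, Mansutti, Mussi, Papini and Metelli (2026). Reusing trajectories in policy gradients enables fast convergence. *ICML*; arXiv:2506.06178.
- Moré and Sorensen (1983). Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing* 4.
- Nemirovsky and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov and Polyak (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108.
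- Paczolay, Papini, Metelli, Harmati and Restelli (2024). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning* 113. We refer to the version arXiv:2610.03165.
- Peshkin and Mukherjee (2001). Bounds on sample size for policy evaluation in Markov environments. arXiv:cs/0105027.
- Shen, Zhou, Fang and Ribeiro (2019). A stochastic trust region method for non-convex minimization. arXiv preprint.
- Sun, Zhang and Yang (2025). A variance-reduced cubic-regularized Newton for policy optimization. arXiv:2507.10120.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization* 3.
- Veach and Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.
- von Bahr and Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.
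- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Yang, Zheng and Pan (2020). Sample complexity of policy gradient finding second-order stationary points. arXiv:2012.01491.
- Zhang, Koppel, Zhu and Başar (2020). Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization* 58.
- Zhou, Xu and Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
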